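# How Many States Does a Linear Classifier for Structured Data Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many states a linear dynamical system needs to reproduce a linear classifier on a given set of sequences or trees. For a data set with $N$ vertices, the construction based on linear autoencoders may use $N$ states. We show that $\sqrt{2N}+\log_2N$ states always suffice to match all outputs on the data exactly, and that the constant $\sqrt2$ is optimal. We also prove tight bounds when only the classes must be matched. For $n$ linearly separable trees of fixed arity $b\ge2$ and height at most $h$, with $2\le h\le n\le b^{h/2}$, the worst case is $\Theta(\sqrt{nh})$ states, and we determine the order for all larger $n$ too. For $n$ sequences of unrestricted length, norm at most one and margin $\gamma\le1/4$, it is $\Theta(\min\{n,\sqrt n/\gamma\})$.

## 1 Introduction

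Linear dynamical systems are the simplest networks that map sequences and trees to vectors of fixed size. In [Sperduti, 2013] it is shown that such a system can encode a data set without loss using $\operatorname{rank}\boldsymbol\Xi$ states, where the rows of $\boldsymbol\Xi$ are the explicit representations of all subtrees in the data. This autoencoder has since been used to pre-train recurrent networks ([Pasa and Sperduti, 2014]) and to turn feedforward networks into recurrent ones ([Sperduti, 2015]).

Section 3 of [Sperduti, 2013] applies the autoencoder to classification. An SVM trained on the explicit representations is replaced by a system with $\operatorname{rank}\boldsymbol\Xi(\mathbf T_{sup})$ states, where $\mathbf T_{sup}$ is the set of support trees. This rank can equal the total number of vertices, which is about $n2^{h+1}$ for $n$ complete binary trees of height $h$.

In this paper, we ask how far the number of states can be lowered if the system has to agree with the classifier on the $n$ given trees. We show that $\sqrt{2n(h+1)}+h/2$ states are enough, whatever the arity and the label dimension. More precisely, we prove the bound

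$$\min\{n,\sqrt{2H}\}+\min\{h/2,\ \log_2W\},$$

where $H$ is the total number of levels of the trees and $W$ is the largest number of distinct paths of one length. Both $H$ and $W$ are at most the number of vertices. Neither of the two terms can be dropped. We then find the worst-case order of the number of states needed just to separate the classes.

Several lines of work are close to ours. If a function is prescribed on *all* inputs, the minimal number of states is the rank of its Hankel matrix ([Carlyle and Paz, 1971; Fliess, 1974]). Partial realization ([Tether, 1970]) and Hankel matrix completion ([Balle and Mohri, 2012]) start from individual entries of that matrix, whereas a labelled tree imposes an arbitrary linear constraint on it. Our bound has the form of the rank bound for semidefinite programs of [Barvinok, 1995; Pataki, 1998]. Their argument does not apply directly, because the output is not linear in the recurrent weights. Capacity results for linear recurrent classifiers ([Dasgupta and Sontag, 1995]) concern well-chosen inputs, while ours are arbitrary.

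Our upper bound uses a generic *reservoir*, as in echo state networks ([Jaeger, 2001; Gallicchio and Micheli, 2013]), but reads it at selected inner vertices. Its analysis extends the identity test of [Arvind *et al.*, 2016] from one noncommutative polynomial to a linear space of them. As a by-product, it improves the bounds of [Brešar and Klep, 2011] on directional linear dependence.

We first fix notation and recall two facts on vectors (Section 2.1). We then give the construction for sequences (Section 2.2) and for trees (Section 2.3). Section 3 treats classification and margins, and Section 4 concludes.

## 2 Reproducing Linear Functions of Vectors and Structures

A *path* is a word over $\{0,\dots,b-1\}$, and $\epsilon$ is the empty path. A $b$-ary *tree* $T$ is a finite prefix-closed set of paths $\pi$, each with a label $T(\pi)\in\mathbb R^k$. Its *height* is the largest length $|\pi|$. We set $T(\pi)=\mathbf 0$ on missing paths and identify $T$ with its explicit representation, the vector with coordinates $T(\pi)_j$. Linear combinations, dot products and norms refer to this vector. The subtree at $u$ is given by $T_u(\pi)=T(u\pi)$. Sequences are the case $b=1$, with the last item at the root.

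A *system with $p$ states* consists of $\mathbf A\in\mathbb R^{p\times k}$, $\mathbf B_0,\dots,\mathbf B_{b-1}\in\mathbb R^{p\times p}$ and $\mathbf o\in\mathbb R^p$. It computes

$$\mathbf y(T)=\mathbf A\,T(\epsilon)+\sum_{c=0}^{b-1}\mathbf B_c\,\mathbf y(T_c),\qquad F(T)=\mathbf o^{\mathsf T}\mathbf y(T),\tag{1}$$

with zero state at missing children. Writing $\mathbf B_{c_1\cdots c_t}=\mathbf B_{c_1}\cdots\mathbf B_{c_t}$, we have $\mathbf y(T)=\sum_\pi\mathbf B_\pi\mathbf A\,T(\pi)$.

Let $[\pi,j]$ denote the tree whose only nonzero label is the unit vector $\mathbf e_j$ at $\pi$. Then

$$F([uv,j])=(\mathbf o^{\mathsf T}\mathbf B_u)(\mathbf B_v\mathbf A\mathbf e_j).\tag{2}$$

Hence any matrix of these values, with rows indexed by paths $u$ and columns by pairs $(v,j)$, has rank at most $p$.

### 2.1 Vectors

For trees of height zero, one state computes any linear function. For taller trees we use two facts about a finite-dimensional space $V$ of vectors.

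First, if a linear feature map is injective on $V$, then every linear function on $V$ is a linear combination of the features.

Second, order the coordinates, and call a coordinate a *pivot* if it is the first nonzero coordinate of some element of $V$. An echelon basis shows that there are $\dim V$ pivots, and that an element of $V$ is determined by its values on them. Now take an interval $I$ of coordinates, and restrict to $I$ those elements of $V$ that vanish before $I$. The same basis shows that the dimension of the resulting space is the number of pivots in $I$.

### 2.2 Sequences

Consider sequences $T_1,\dots,T_n$ of lengths $L_1\ge\dots\ge L_n$. Let $V$ be their span, $H=\sum_iL_i$ and $L_{n+1}=0$. We write $f(t)$ for the label of $f$ at depth $t$.

We combine two kinds of states. A chain of $q$ states,

$$z_t(f)=\boldsymbol\alpha_t^{\mathsf T}f(\epsilon)+z_{t+1}(f_0),\qquad 0\le t<q,\quad z_q=0,$$

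computes in $z_0$ an arbitrary linear function of the labels of depth less than $q$. A single state with a self-loop computes $\sum_t\lambda^t\mathbf a^{\mathsf T}f(t)$. For any $f\neq0$ this is nonzero for some $\lambda$ and $\mathbf a$. Each such state can therefore lower the dimension of a kernel by one, so $s$ of them can be made injective on any space of dimension at most $s$.

Fix $0\le s\le n$ and take $q=L_{s+1}$. The elements of $V$ that vanish at all depths less than $q$ form a subspace. It meets the span of $T_{s+1},\dots,T_n$ only in zero, so its dimension is at most $s$. The first $q$ labels and $s$ self-loop states thus give an injective feature map on $V$, and $s+L_{s+1}$ states reproduce any linear function on $V$.

Let $p_0=\min_s(s+L_{s+1})$. Then $p_0\le n$ and $L_{s+1}\ge p_0-s$, so $H\ge p_0(p_0+1)/2$. Thus $\min\{n,\tau(H)\}$ states suffice, where

$$\tau(H)=\max\{t\in\mathbb N:\ t(t+1)/2\le H\}\le\sqrt{2H}.$$

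This bound is attained for every $n$. Take $k=1$ and the sequences $[0^t,1]$ for $0\le t<n$, so that $H=n(n+1)/2$. Prescribe output $1$ on the longest and $0$ on the others. The matrix $(F([0^{t+t'},1]))_{0\le t,t'<n}$ has ones on its antidiagonal and zeros above it. By (2), $p\ge n=\tau(H)$.

### 2.3 Trees

Both kinds of states have to be changed for trees. Self-loops cannot distinguish the path $01$ from the path $10$, and reading all labels down to a given depth may take exponentially many states.

We start with the first difficulty. Given $h$ and $W$, let

$$\kappa=\min\{\lfloor h/2\rfloor,\ \lfloor\log_2W\rfloor\}.$$

The *reservoir* with $q$ states is the map $\mathbf R=(y_1,\dots,y_q)$ defined by

$$y_i(f)=\mathbf a_i^{\mathsf T}f(\epsilon)+\sum_c\big(\lambda_{i,c}\,y_i(f_c)+\mu_{i,c}\,y_{i+1}(f_c)\big),\qquad y_{q+1}=0.\tag{3}$$

**Lemma 1** *(Injective Reservoir)* Let $U$ be a space of trees of dimension $\rho\le s$. Assume that each element has height at most $h$ and at most $W$ nonzero labels at each depth. Then there is a nonzero polynomial in the weights of the reservoir with $s+\kappa$ states, of degree at most $\rho(h+1)$, such that $\mathbf R$ is injective on $U$ whenever the polynomial does not vanish.

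Proof: Regard the entries of $\mathbf a_i$ and the weights $\lambda_{i,c},\mu_{i,c}$, for all $i\in\mathbb Z$, as indeterminates. Let $\mathbb F$ be their field of real rational functions, and let $\sigma$ be the automorphism that increases every index $i$ by one. For a word $v$, let $\lambda_i^v$ be the product of the $\lambda_{i,c}$ over the letters of $v$. Define

$$\Phi_j(f)=\sum\lambda_1^{v_0}\mu_{1,c_1}\lambda_2^{v_1}\cdots\mu_{j,c_j}\lambda_{j+1}^{v_j}\ \mathbf a_{j+1}^{\mathsf T}f(v_0c_1v_1\cdots c_jv_j),$$

where the sum runs over all words $v_0,\dots,v_j$ and letters $c_1,\dots,c_j$. This polynomial is homogeneous of degree $j$ in the $\mu$'s. Unfolding (3) gives

$$y_i(f)=\sum_{j=0}^{s+\kappa-i}\sigma^{i-1}\Phi_j(f).\tag{4}$$

*Step 1: for nonzero $f\in U$, there is $j\le\kappa$ with $\Phi_j(f)\ne0$.* A term of $\Phi_j(f)$ is specified by a label component and a path with $j$ marked positions, namely those of $c_1,\dots,c_j$. Its monomial determines the label component, the length of the path, the marked positions and the marked letters. It also determines every $v_i$ of length at most one.

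Choose a depth $t$ and a component $l$ for which $S=\{\pi:|\pi|=t,\ f(\pi)_l\ne0\}$ is nonempty. Mark the even positions of some $\pi\in S$. Every $v_i$ then has length at most one, so no other term has the same monomial. Hence $\Phi_{\lfloor t/2\rfloor}(f)\ne0$.

Alternatively, use the halving argument of [Arvind *et al.*, 2016]. While more than one word of $S$ remains, mark a position where the remaining words do not all agree, and keep those with the rarest letter occurring there. After $j\le\log_2W$ steps one word is left, and it is the only word of $S$ with its marked letters. Its monomial cannot cancel, so $\Phi_j(f)\ne0$.

*Step 2: if $g_1,\dots,g_\rho\in\mathbb F$ are linearly independent over $\mathbb R$, then $\det(\sigma^{i-1}g_l)_{i,l\le\rho}\neq0$.* This is the classical Casoratian criterion, and we include its proof. The elements fixed by $\sigma$ are the real constants, since any other element depends on a finite nonempty set of indeterminates, and $\sigma$ moves that set.

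Suppose the determinant vanishes. Then some row lies in the $\mathbb F$-span $E$ of the preceding rows. It follows that $\sigma E=E$ and $\dim E<\rho$. The reduced echelon basis of $E$ is unique, so it is fixed by $\sigma$ and is real. Some nonzero real vector therefore annihilates $E$, and in particular the first row. This contradicts independence.

*Step 3: the determinant.* Let $U^{(j)}$ be the common kernel of $\Phi_0,\dots,\Phi_{j-1}$ in $U$, with $U^{(0)}=U$. By Step 1, $U^{(\kappa+1)}=0$. Lift bases of the quotients $U^{(j)}/U^{(j+1)}$ to a basis $f_1,\dots,f_\rho$ of $U$, and let $j_l\le\kappa$ be the index of the quotient that gives $f_l$.

The polynomials $g_l=\Phi_{j_l}(f_l)$ are linearly independent. Those with equal $j_l$ are independent by construction, and those with different $j_l$ have different degrees in the $\mu$'s.

For $i\le\rho$, the sum (4) includes all $j\le\kappa$. So the part of $\det(y_i(f_l))_{i,l\le\rho}$ of degree $\sum_lj_l$ in the $\mu$'s is $\det(\sigma^{i-1}g_l)$, which is nonzero by Step 2. Each $y_i(f_l)$ has degree at most $h+1$, so $\det(y_i(f_l))$ is the required polynomial. ■

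For $k=1$ a tree is a noncommutative polynomial. Lemma 1 then says that, for linearly independent real polynomials $f_1,\dots,f_s$ of degree at most $h$, the vectors $f_l(\mathbf B_0,\dots,\mathbf B_{b-1})\mathbf a$ are independent for some matrices and vector of size $s+\lfloor h/2\rfloor$. The sizes given in [Brešar and Klep, 2011, Corollary 3.8 and Proposition 3.9] grow factorially in $s$ or exponentially in $h$.

We now turn to the second difficulty. We assign a state only to those paths below which many pivots lie, and leave the remaining subtrees to one shared reservoir.

**Theorem 1** *(Exact Reproduction)* Let $T_1,\dots,T_n$ be trees of heights $h_i\le h$, spanning a space $V$ of dimension $r$. Let $H=\sum_i(h_i+1)$, and let $W$ be the largest number of distinct paths of one length occurring in these trees. For every weight vector $\mathbf w$ there is a system with at most

$$\min\{r,\tau(H)\}+\kappa$$

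states such that $F(T_i)=\langle\mathbf w,T_i\rangle$ for all $i$. For rational trees and $\mathbf w$, it can be computed in expected polynomial time.

Proof: Let $P$ be the set of paths occurring in the data. Order the coordinates by a preorder visit of $P$, so that every subtree is an interval. For $u\in P$, let $\nu(u)$ be the number of pivots of $V$ located at $u$ or at its descendants. For an integer $s\ge0$, put

$$Q_s=\{u\in P:\nu(u)>s\}.$$

This set is prefix-closed. Let $\partial Q_s$ consist of the paths of $P\setminus Q_s$ whose proper prefixes all lie in $Q_s$. Every path of $P\setminus Q_s$ extends exactly one member of $\partial Q_s$.

For $v\in\partial Q_s$, let $U_v$ be the space of subtrees $f_v$ of those $f\in V$ that vanish before the interval of $v$. By Section 2.1, $\dim U_v=\nu(v)\le s$. By Lemma 1, a single generic reservoir $\mathbf R$ with $s+\kappa$ states is injective on every $U_v$.

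Add to this reservoir one state for each $u\in Q_s$:

$$z_u(f)=\boldsymbol\alpha_u^{\mathsf T}f(\epsilon)+\sum_{c:\,uc\in Q_s}z_{uc}(f_c)+\sum_{c:\,uc\in\partial Q_s}\boldsymbol\beta_{uc}^{\mathsf T}\mathbf R(f_c).$$

The result is a system of the form (1). Taking $z_\epsilon$ as the output and unfolding, we get

$$F(f)=\sum_{u\in Q_s}\boldsymbol\alpha_u^{\mathsf T}f(u)+\sum_{v\in\partial Q_s}\boldsymbol\beta_v^{\mathsf T}\mathbf R(f_v).\tag{5}$$

If $Q_s$ is empty, then $\partial Q_s=\{\epsilon\}$, and (5) is obtained by reading the reservoir at the root.

The features $f(u)$ and $\mathbf R(f_v)$ in (5) are jointly injective on $V$. To see this, take a nonzero $f\in V$ and consider its first nonzero coordinate. If it lies at some $u\in Q_s$, then $f(u)\ne\mathbf 0$. Otherwise it lies in the subtree of some $v\in\partial Q_s$. Then $f_v$ is a nonzero element of $U_v$, so $\mathbf R(f_v)\ne\mathbf 0$. We can therefore choose the $\boldsymbol\alpha_u$ and $\boldsymbol\beta_v$ so that $F=\langle\mathbf w,\cdot\rangle$ on $V$. The number of states is

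$$s+|Q_s|+\kappa.\tag{6}$$

It remains to choose $s$. Take $r$ of the trees that form a basis of $V$. Their values on the pivots form a nonsingular matrix. A nonzero term of its determinant assigns to each pivot $(\pi,j)$ a different tree $T_i$ containing $\pi$, and then $|\pi|\le h_i$. Consequently

$$\sum_{s\ge0}|Q_s|=\sum_{u\in P}\nu(u)=\sum_{\text{pivots }(\pi,j)}(|\pi|+1)\le H.$$

Let $p_0=\min_s(s+|Q_s|)$. Since $|Q_s|\ge p_0-s$, we get $p_0(p_0+1)/2\le H$. Since $Q_r$ is empty, $p_0\le r$. This proves the bound.

For the running time, the pivots are found by Gaussian elimination. The product of the polynomials given by Lemma 1 for the spaces $U_v$ has degree at most $r(h+1)$. Independent uniform weights from $\{1,\dots,2r(h+1)\}$ thus make it nonzero with probability at least $1/2$ ([Schwartz, 1980]). We then solve the linear equations for the $\boldsymbol\alpha_u$ and $\boldsymbol\beta_v$, and draw new weights if they have no solution. ■

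If the trees have $N$ vertices in total, then $H,W\le N$, so $\sqrt{2N}+\log_2N$ states suffice. The example of Section 2.2 has $H=N$ and shows that $\sqrt2$ cannot be lowered.

The term $\kappa$ is needed as well. Let $b=2q$, and let $T$ have label $\operatorname{sgn}(\pi)\mathbf e_1$ at each path $\pi$ that is an ordering of the $2q$ letters, and zero labels elsewhere. The theorem of [Amitsur and Levitzki, 1950] states that $\sum_\pi\operatorname{sgn}(\pi)\mathbf B_\pi=\mathbf 0$ for any $2q$ square matrices of size at most $q$. So $q+1$ states are needed even to distinguish $T$ from $-T$. Here $r=1$ and $h=2q$, so Theorem 1 is exact. Encoding letters by binary words of equal length gives a binary tree of height $2q\lceil\log_22q\rceil$ that also needs $q+1$ states.

## 3 Classification of Sequences and Trees

In this section, we only require the classes to be correct. A system *separates* a training set $\{(T_i,d_i)\}$, with $d_i\in\{+1,-1\}$, if $d_i(F(T_i)+\theta)>0$ for all $i$ and some threshold $\theta$. The set has *margin* $\gamma$ if all $\|T_i\|\le1$ and $d_i(\langle\mathbf w,T_i\rangle+\theta)\ge\gamma$ for all $i$, for some unit vector $\mathbf w$ and some $\theta$.

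Our lower bounds use training sets that force the output to be close to a chosen linear function. Let $\mathbf w$ be a unit vector in a space $E$ of trees with orthonormal basis $\phi_1,\dots,\phi_K$, and let $0<\gamma\le1/4$. Put $g_l=\phi_l-\langle\phi_l,\mathbf w\rangle\mathbf w$. Assign class $+1$ to

$$\gamma\mathbf w\qquad\text{and}\qquad2\gamma\mathbf w\pm\tfrac12g_l\quad(1\le l\le K),\tag{7}$$

and class $-1$ to their opposites. This set has at most $4K+2$ trees and margin $\gamma$. Its only support trees are $\pm\gamma\mathbf w$.

Suppose a system separates it. Comparing each tree with its opposite shows that $F$ is positive on all the trees in (7). Rescale the output so that $F(\mathbf w)=1$; then $|F(g_l)|<4\gamma$. On $E$, write $F=\langle\mathbf w+\boldsymbol\Delta,\cdot\rangle$ with $\boldsymbol\Delta\in E$. Since $\langle\boldsymbol\Delta,\phi_l\rangle=F(g_l)$, we obtain

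$$\boldsymbol\Delta\perp\mathbf w,\qquad|\langle\boldsymbol\Delta,\phi_l\rangle|<4\gamma\quad(1\le l\le K).\tag{8}$$

This already shows that the bound of [Sperduti, 2013] cannot in general be improved by looking at the support trees alone. For any unit tree $\mathbf w$, the entries of $\boldsymbol\Xi(\mathbf w)$ are the values $\mathbf w(uv)_j$. Choose a largest nonsingular submatrix, and let $E$ contain $\mathbf w$ and the trees $[uv,j]$ that correspond to its entries. For small $\gamma$, (8) makes the corresponding matrix of values $F([uv,j])$ nonsingular too. By (2), $p\ge\operatorname{rank}\boldsymbol\Xi(\mathbf T_{sup})$.

The next lemma makes this argument quantitative.

**Lemma 2** *(Hard Training Sets)* Let $m,L\ge1$ be integers, $K=m^2(2L-1)$ and $0<\gamma\le1/4$. If $m=1$, put $\ell=\ell'=0$. Otherwise assume $b\ge2$, and put $\ell=\lceil\log_bm\rceil$ and $\ell'=\lceil\log_b\max\{1,m/k\}\rceil$. There is a training set with margin $\gamma$, made of at most $8m^2L$ trees of height at most $\ell+\ell'+2L-2$, such that every system separating it has

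$$p\ge\frac{mL}{1+16K\gamma^2}.$$

For $m=1$ the trees are sequences, and also $p\ge L/(1+4\gamma\sqrt K)$.

Proof: Choose distinct paths $u_1,\dots,u_m$ of length $\ell$. Choose distinct pairs $(v_1,l_1),\dots,(v_m,l_m)$ with $|v_j|=\ell'$ and $1\le l_j\le k$. The $K$ trees

$$X_{i,t,j}=[u_i0^tv_j,\ l_j],\qquad1\le i,j\le m,\quad0\le t\le2L-2,$$

are orthonormal. Apply (7) to their span, with $\mathbf w=m^{-1/2}\sum_iX_{i,L-1,i}$. This gives at most $4K+2\le8m^2L$ trees.

For a separating system with $F(\mathbf w)=1$, define the $mL\times mL$ matrix

$$\mathbf G_{(i,t),(j,t')}=F(X_{i,\,L-1+t-t',\,j}),\qquad0\le t,t'<L.$$

Apply (2) with prefixes $u_i0^t$ and suffixes $0^{L-1-t'}v_j$ to get $\operatorname{rank}\mathbf G\le p$. The trace of $\mathbf G$ is $L\sqrt m$. Each $X_{i,t,j}$ occurs in at most $L$ entries, so (8) gives $\|\mathbf G\|_F^2\le L(1+16K\gamma^2)$. The first bound follows from the standard inequality $(\operatorname{tr}\mathbf G)^2\le\operatorname{rank}\mathbf G\cdot\|\mathbf G\|_F^2$.

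For $m=1$, index the coordinates by $x=t-(L-1)$ modulo the odd number $K$. Take as $\phi_l$ the real Fourier basis, formed by the constant $1/\sqrt K$ and by $\sqrt{2/K}$ times the sines and cosines. The circulant matrix $(\Delta_{x-x'})$ is normal, and its eigenvalues are the Fourier sums of $\boldsymbol\Delta$. By (8) they have modulus at most $4\gamma\sqrt K$. Since $\mathbf G-\mathbf I$ is a submatrix of this circulant, $\|\mathbf G\|_2\le1+4\gamma\sqrt K$. The second bound follows from $L=\operatorname{tr}\mathbf G\le p\,\|\mathbf G\|_2$. ■

We can now determine the worst case for trees of fixed arity.

**Theorem 2** *(Separating Trees)* Fix $b\ge2$. Let $h\ge2$, $M=1+b+\dots+b^h$ and $D=M\min\{k,M\}$. Consider linearly separable training sets of at most $n$ $b$-ary trees, of height at most $h$, with labels in $\mathbb R^k$. The worst-case number of states needed to separate such a set is

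$$\Theta\Big(\sqrt{n\log_b(bD/n)}\Big)\quad\text{if }h\le n\le D,\qquad\qquad\Theta(\sqrt D)\quad\text{if }n\ge D.$$

The constants depend only on $b$. In particular, the order is $\sqrt{nh}$ for $h\le n\le b^{h/2}$.

Proof: Assume first $h\le n\le D$, and put $\Lambda=\log_b(bD/n)$. Since $b^h\le M\le2b^h$, we have $1\le\Lambda\le2h+3$.

*Upper bound.* Use (6) with $s=\lceil\sqrt{n\Lambda}\rceil$. If $s\ge M$, then $|Q_s|\le s$. Suppose $s<M$. At depth $t$, the set $Q_s$ has at most $\min\{b^t,n/s\}$ paths. The depths with $b^t\le n/s$ thus contribute at most $2n/s$ in total.

A path of $Q_s$ at depth $t$ has more than $s$ coordinates in its subtree, so $s<2kb^{h-t}$. Hence $b^t\le\min\{M,2kM/s\}\le2D/s$. At most $\Lambda+1$ depths satisfy $n/s<b^t\le2D/s$, and so

$$|Q_s|\le(\Lambda+3)\,n/s\le4\sqrt{n\Lambda}.$$

Finally, $\kappa\le h/2=O(\sqrt{n\Lambda})$. This is clear if $n\ge h^2$. Otherwise $\Lambda\ge\max\{1,1+h-2\log_bh\}=\Omega(h)$, and $n\ge h$.

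*Lower bound.* Put

$$L=1+\lfloor(\Lambda-1)/4\rfloor,\qquad m=\Big\lfloor\frac{\sqrt{n/L}}{2b^2}\Big\rfloor,$$

so that $\Lambda/5\le L\le\Lambda$. Suppose $m\ge1$. Then $8m^2L\le n$. Using $n\le D\le\min\{M^2,kM\}$, we also get

$$b^{\ell+\ell'}\le b^2\max\{m,m^2/k\}\le\tfrac12\max\{\sqrt n,\ n/k\}\le\tfrac12M\sqrt{n/D}\le b^{\,h-(\Lambda-1)/2}.$$

Since $2L-2\le(\Lambda-1)/2$, the trees of Lemma 2 have height at most $h$. With $\gamma=1/(4\sqrt K)$, the lemma gives $p\ge mL/2\ge\sqrt{nL}/(8b^2)$, as required.

If $m=0$, then $n<4b^4\Lambda$, so $\sqrt{n\Lambda}=O(h)$. For $h\ge8$, apply Lemma 2 with the parameters $(m,L)$ replaced by $(1,\lfloor h/8\rfloor)$, again with $\gamma=1/(4\sqrt K)$. It uses at most $h\le n$ sequences and gives $p=\Omega(h)$. For $h<8$, the bound $p\ge1$ is enough.

Now let $n\ge D$. The lower bound follows from the case $n=D$. If $k\le M$, the data are spanned by at most $D$ trees, so the upper bound follows from that case too. If $k>M$, (6) with $s=0$ gives at most $M+\kappa=O(\sqrt D)$ states. ■

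Since an SVM maximizes the margin, it is natural to ask whether a large margin saves states. For trees, no bound in terms of $n$ and $\gamma$ alone is possible: after normalization, the pair $\pm T$ at the end of Section 2.3 has margin one. For sequences we can give the exact order.

We sparsify a sum by repeated partial colouring, a technique from discrepancy theory (see [Reis and Rothvoss, 2022]). The tool is Theorem 4 of [Lovett and Meka, 2012], started at the origin, with its tolerance sent to zero by compactness:

> Let $\mathbf z_i\in\mathbb R^q$ and $c_i\ge0$ be finitely many vectors and thresholds with $\sum_ie^{-c_i^2/16}\le q/16$. Then there is $\mathbf x\in[-1,1]^q$, with at least $q/2$ coordinates equal to $\pm1$, such that $|\langle\mathbf x,\mathbf z_i\rangle|\le c_i\|\mathbf z_i\|$ for all $i$.

**Theorem 3** *(Separating Sequences with a Margin)* Let $n\ge2$, $k\ge1$ and $0<\gamma\le1/4$. Consider training sets of at most $n$ sequences, of unrestricted length, with margin $\gamma$. The worst-case number of states needed to separate such a set is $\Theta(\min\{n,\sqrt n/\gamma\})$, with absolute constants.

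Proof: For $n\ge8$, the lower bound follows from the last bound of Lemma 2 with $L=\lfloor n/8\rfloor$. For $n<8$ it is trivial. By Section 2.2, $n$ states suffice, so it remains to show that $O(\sqrt n/\gamma)$ do.

Let $\mathbf w$ and $\theta$ attain the margin. Pad $\mathbf w$ and the sequences with zero labels to a common length $L$. Let $\omega$ be a primitive $L$-th root of unity, and put $\hat f(j)=L^{-1/2}\sum_t\omega^{jt}f(t)\in\mathbb C^k$. By Parseval's identity,

$$\langle\mathbf w,f\rangle=\sum_{j=0}^{L-1}F_j(f),\qquad F_j(f)=\operatorname{Re}\big(\hat{\mathbf w}(j)^*\hat f(j)\big).$$

Each $F_j$ is computed by one complex state with self-loop $\omega^j$, hence by two real states. Let $\mathbf u_j=(F_j(T_i))_i$. By the Cauchy–Schwarz inequality,

$$S:=\sum_j\|\mathbf u_j\|\le\sum_j\|\hat{\mathbf w}(j)\|\Big(\sum_i\|\hat T_i(j)\|^2\Big)^{1/2}\le\sqrt n.$$

We now rescale the $\mathbf u_j$ in rounds, so that most of them become zero. Suppose $J\ge64$ of them are nonzero. The $q=\lceil J/2\rceil$ shortest of these have norm at most $\eta=2S/J$. Arrange them as the columns of a matrix with rows $\mathbf z_i$, so that $\sum_i\|\mathbf z_i\|^2\le q\eta^2$. Give each nonzero row the threshold $c_i=23\eta/\|\mathbf z_i\|$. Since $e^{-x}\le1/x$,

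$$\sum_ie^{-c_i^2/16}\le16q/529\le q/32.$$

Add the vector of column norms, with threshold $0$. It contributes $1\le q/32$, so the partial colouring theorem applies and gives a vector $\mathbf x$. After changing its sign if necessary, at least $q/4\ge J/8$ of its coordinates equal $-1$.

Replace each selected $\mathbf u_j$ by $(1+x_j)\mathbf u_j$. This leaves $S$ unchanged and leaves at most $7J/8$ nonzero vectors. Each coordinate of $\sum_j\mathbf u_j$ changes by at most $46S/J$.

Repeat while $J>J_0=\lceil736\sqrt n/\gamma\rceil$. The values of $J$ decrease geometrically, so the total change in each coordinate is at most $8\cdot46\,S/J_0\le\gamma/2$. We obtain a linear combination of at most $J_0$ of the $F_j$ that is within $\gamma/2$ of $\langle\mathbf w,T_i\rangle$ for every $i$. It separates the training set with at most $2J_0$ states. ■

## 4 Conclusion

We have shown that reproducing a linear classifier on given structures can take far fewer states than encoding them. The number of states is controlled by the square root of the sum of the heights, plus a term at most logarithmic in the size of the data. The leading constant is optimal for matching outputs. For matching classes, we have found the worst-case order for trees of fixed arity with $n\ge h$, and for sequences with a margin.

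The system of Theorem 1 is guaranteed to agree with the classifier only on the span of the given trees. Unlabelled test trees can be added to that list, but we make no claim about unseen ones. The construction is also stated in exact arithmetic, and we have not analysed its numerical conditioning.

Two questions remain open. For binary trees with $2\le n<h$, our bounds are $\Omega(n+h/\log h)$ and $O(h)$, which differ by at most a logarithmic factor. It would also be interesting to extend Theorem 3 to trees of bounded height, where the answer has to depend jointly on $n$, $h$ and $\gamma$.
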